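# Quadratic inference with dense functional responses beyond strict exogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the constant linear effect model for dense functional responses when the mean at time $t$ is specified given the current value, the past or the future of the covariate, instead of its whole trajectory. If the curves are continuous in fourth mean and independent of the sampling times, a regularized quadratic inference estimator attains the local asymptotic minimax bound in each model, however slowly the design becomes dense. We then characterize when the information is finite, that is, when $\sqrt n$ is the optimal rate. For errors with Ornstein–Uhlenbeck conditional covariance, the information is exactly the least energy of a decomposition of the covariate into a drift and martingales. A forward martingale is admitted if the model allows feedback, and a reverse martingale if it allows carry-over. This holds for every covariate process in the two one-sided models, and for every Markov covariate in the pointwise model. For errors of Matérn type with any smoothness, we find the information under feedback on every dyadic grid, up to constants and an arbitrarily small extension of the time window. It is the squared Sobolev norm of the covariate, with increments replaced by their forecasts. These results need neither Gaussianity nor stationarity of the covariate.

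**Keywords:** Constant linear effect model; Martingale decomposition; Quadratic inference; Semiparametric efficiency; Time-dependent covariates.

**MSC 2020:** Primary 62G20; Secondary 62R10, 60G44.

## 1. Introduction

Repeated measurements on one subject are correlated, and much of longitudinal data analysis is about turning this correlation into precision. Generalized estimating equations [13] do so through a working correlation matrix. The quadratic inference function (QIF) [18] combines the scores generated by several basis matrices. Guha Niyogi and Zhong [8] brought the QIF to densely observed curves in the model $y(t)=x(t)^{\mathsf T}\beta+e(t)$. They build the basis from estimated eigenfunctions of the error covariance, and study $\sqrt n$-consistency and asymptotic normality.

The model in [8] specifies the marginal mean $E\{y(t)\mid x(t)\}$, but its scores pair the error at one time with the covariate at all other times. Pepe and Anderson [17] pointed out that such scores can be biased unless the mean is also correct given the whole covariate trajectory. This assumption is called strict exogeneity. It is hard to defend in the air pollution study of [8], where the pollutants on the two sides of the regression react with one another. It is equally doubtful whenever a treatment is adjusted in response to the outcome.

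With finitely many measurement times, the weaker models are well understood. Lai and Small [12] classify covariates by the scores that remain valid. Efficient instruments and bounds are given in [4, 5, 9] for equal or nested conditioning sets, and in [10] for non-nested ones. General exclusion patterns within clusters are treated in [15].

Dense sampling raises a different issue, because the information in one curve may be unbounded. Under strict exogeneity it is the squared norm of the covariate in the reproducing kernel Hilbert space (RKHS) of the errors [16], which is infinite for rough covariates. Datta and Stein [6] show that exact recovery survives confounding between Gaussian fields, provided the cross-covariance is smoother than the covariance of the covariate. A conditional mean model imposes no such smoothness.

We therefore ask: *when strict exogeneity is not assumed, how much information does a dense curve carry about $\beta$, and for which covariates is $\sqrt n$ the best possible rate?* Our answer has three parts.

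First, under fourth-moment continuity and independent sampling times, we construct a QIF estimator that is efficient in each model (Theorem 1). Its error is $o_P(n^{-1/2})$ when the information is infinite. No eigenvalue spacing or lower bound on the growth of the number of measurements is needed. The construction adapts the regularized method of moments of [3] and the kernel instruments of [1] to a continuum of conditioning sets.

Second, for errors with Ornstein–Uhlenbeck conditional covariance, one variational formula gives the information in all the models (Theorem 2). Under feedback it is finite exactly when the covariate is a square-integrable martingale plus the integral of a square-integrable drift. In the marginal model of [8] with a Markov covariate, it is finite exactly when the covariate has a forward–backward martingale decomposition of the kind introduced by Lyons and Zheng [14]. Diffusions and randomly switched treatments with square-integrable drift thus carry infinite information under strict exogeneity, and finite information once feedback is allowed.

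Third, we treat errors of Matérn type with any smoothness. For an arbitrary covariate process, only the predictable part of its roughness is informative under feedback. Theorem 3 makes this quantitative on every dyadic grid, with a slightly longer time window in the upper bound. In the marginal model with a stationary reversible Markov covariate, the information is finite exactly when the expected quadratic variation is finite, whatever the smoothness of the errors (Theorem 4).

Section 2 presents the models and the estimator, and Section 3 the results. Section 4 gives examples, and Section 5 discusses what remains open. The proofs are in the Appendix.

## 2. Functional response model and estimation procedure

### 2.1. Basic model

Let $y(t)\in\mathbb R$ and $x(t)\in\mathbb R^p$, $t\in[0,1]$, have joint law $P$. We assume that for every $t$,

$$
y(t)=x(t)^{\mathsf T}\beta+e(t),\qquad E\{e(t)\mid\mathcal G_t\}=0,\qquad \mathcal G_t=\sigma\{x(r):r\in S_t\}. \tag{1}
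$$

Four choices of $S_t$ are considered.

| Model | $S_t$ | Covariate values that may predict $e(t)$ |
|---|---|---|
| strict | $[0,1]$ | none |
| feedback | $[0,t]$ | later values |
| carry-over | $[t,1]$ | earlier values |
| pointwise | $\{t\}$ | both |

The strict, carry-over and pointwise models are conditional mean versions of types I, II and III in [12]. We write $\mathcal F_t=\sigma\{x(r):r\le t\}$ and $\mathcal B_t=\sigma\{x(r):r\ge t\}$.

Eigenfunction scores need not be valid in the pointwise model. Let $\zeta_1,\zeta_2$ be independent standard normal variables and $\phi(t)=\sqrt3(2t-1)$. Put $e=2\zeta_1+\zeta_2\phi$ and $x=\zeta_1\phi^2-2\zeta_2\phi$. Then $x(t)$ and $e(t)$ are independent for each $t$. The leading eigenfunction of $e$ is constant, and the root of its score $(\int x)\int(y-bx)$ is $b=\beta+2$.

An *instrument* is a finite sum $H=\sum_ja_j\delta_{t_j}$ with bounded $\mathcal G_{t_j}$-measurable coefficients $a_j$. Writing $H(f)=\sum_ja_jf(t_j)$, we have $EH(e)=0$. For $u\in\mathbb R^p$, put $\xi=u^{\mathsf T}x$ and define the information in direction $u$ by

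$$
I(u)=\sup_H\big[2EH(\xi)-E\{H(e)^2\}\big]\in[0,\infty]. \tag{2}
$$

### 2.2. Incorporating covariate histories in QIF

We have $n$ independent copies $(x_i,y_i)$, observed at times $T_{i1}<\dots<T_{im_i}$. Let $w_{ij}=T_{ij}-T_{i,j-1}$, with $T_{i0}=0$.

Let $\pi_t(r)$ be the point of $S_t$ nearest to $r$. The history that may be used at time $t$ is $z_t=x\circ\pi_t$, an element of $L^2([0,1];\mathbb R^p)$. Its observed counterpart is $z_{ij}=\hat x_i\circ\pi_{T_{ij}}$, where $\hat x_i$ is the nearest-neighbour interpolant of the observed covariate. It involves only measurements taken at times in $S_{T_{ij}}$.

Let $\mathcal H$ be the RKHS of the kernel $\exp\{-(t-t')^2-\|z-z'\|^2\}$, with feature map $\Psi(t,z)$. Define the extended score and its negative derivative by

$$
g_i(b)=\sum_jw_{ij}\Psi(T_{ij},z_{ij})\{y_i(T_{ij})-x_i(T_{ij})^{\mathsf T}b\},\qquad
D_i=\sum_jw_{ij}\Psi(T_{ij},z_{ij})\,x_i(T_{ij})^{\mathsf T}.
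$$

Let $\tilde\beta$ be the least squares estimator with weights $w_{ij}$, and $\hat C=n^{-1}\sum_ig_i(\tilde\beta)\otimes g_i(\tilde\beta)$. With bars denoting averages over subjects and a ridge parameter $\epsilon_n>0$, set

$$
\hat\beta=\arg\min_b\ \big\langle\bar g(b),(\hat C+\epsilon_n)^{-1}\bar g(b)\big\rangle,\qquad
\hat J=\bar D^*(\hat C+\epsilon_n)^{-1}\bar D .
$$

The objective is quadratic in $b$. Since $\hat C$ has rank at most $n$, the Woodbury formula reduces the operator inverse to that of an $n\times n$ matrix.

## 3. Asymptotic properties

We write $\lesssim$ for an inequality up to a constant and $\asymp$ for a two-sided one. For a covariance kernel $R$, let $\|\cdot\|_R$ be the norm of its RKHS, and put $R(H)=\sum_{j,l}a_ja_lR(t_j,t_l)$. For $\rho>1/2$, let

$$
R_\rho(s,t)=\int e^{\mathrm i\omega(s-t)}(1+\omega^2)^{-\rho}\,d\omega
$$

be the Matérn kernel. Its RKHS is the Sobolev space of order $\rho$. We use the following conditions.

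**(C1)** The maps $t\mapsto x(t)$ and $t\mapsto e(t)$ are continuous into $L^4(P)$, and $\int_0^1E\{x(t)x(t)^{\mathsf T}\}dt$ is nonsingular.

**(C2)** For each $n$, the sets of sampling times are i.i.d. across subjects and independent of the curves. The largest gap in $0,T_{11},\dots,T_{1m_1},1$ tends to zero in probability. Also $\epsilon_n\to0$ and $n\epsilon_n^3\to\infty$.

**(C3)** There are a continuous covariance kernel $R$ and constants $0<c_0\le c_1<\infty$ such that every instrument satisfies $c_0\,ER(H)\le E\{H(e)^2\}\le c_1\,ER(H)$.

**Remark 1.** Condition (C1) allows jumps at random times, and (C2) covers fixed and random designs. Condition (C3) is used only to evaluate $I(u)$. It holds with $c_0=c_1=1$ if

$$
E\{e(s)e(t)\mid\mathcal G_s\vee\mathcal G_t\}=R(s,t). \tag{3}
$$

This is true when $e$ is independent of $x$, and it also permits nonlinear feedback. For instance, let $e$ be Gaussian with covariance $e^{-\gamma|s-t|}$, and put $U(t)=e(t)-e(0)-\gamma\int_0^te$. The path of $U$ on $[0,t]$ is independent of $e(t)$, and it determines $e(s)-e^{-\gamma(t-s)}e(t)$ for $s\le t$. Hence the feedback model and (3) hold whenever $x(t)$ is a function of this path and of independent noise.

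A *local sequence* with direction $u$ and score $s$ is a sequence of laws $P_n$ of mean-square continuous curves with three properties:

- $P_n$ satisfies (1) with coefficient $\beta_n=\beta+u/\sqrt n$;
- $\sup_{n,t}E_{P_n}\{|x(t)|^2+y(t)^2\}<\infty$;
- $\int\{\sqrt n(dP_n^{1/2}-dP^{1/2})-\tfrac12s\,dP^{1/2}\}^2\to0$.

The constant sequence $P_n=P$ is an example. Our first theorem shows that (2) is the efficiency bound and that $\hat\beta$ attains it.

**Theorem 1.** *In any of the four models, assume (C1) and (C2). There is a nonnegative definite matrix $V$ such that $I(u)=u^{\mathsf T}V^+u$ for $u$ in the range of $V$, and $I(u)=\infty$ otherwise. Here $V^+$ is the Moore–Penrose inverse. Moreover:*

*(a) Under every local sequence, $\sqrt n(\hat\beta-\beta_n)\xrightarrow{d}N(0,V)$ and $\hat J^{-1}\to V$ in probability.*

*(b) For $v\ne0$, the Wald interval for $v^{\mathsf T}\beta$ with variance estimate $v^{\mathsf T}\hat J^{-1}v/n$ has at least its nominal asymptotic coverage under $P$, even if $v^{\mathsf T}Vv=0$.*

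*(c) Let $\check\beta$ be any estimator, possibly using the complete curves. For every $v$ and every continuous nondecreasing $\ell:[0,\infty)\to[0,\infty)$,*

$$
\sup_{\mathcal L}\ \liminf_{n\to\infty}\ \max_{(P_n)\in\mathcal L}E_{P_n}\ell\big(\sqrt n\,|v^{\mathsf T}(\check\beta-\beta_n)|\big)\ \ge\ E\,\ell\big(|N(0,v^{\mathsf T}Vv)|\big),
$$

*where $\mathcal L$ ranges over finite sets of local sequences.*

Thus $\sqrt n$ is the locally optimal rate for every contrast if and only if $I(u)<\infty$ for every $u$. The remaining theorems decide when this happens.

A *decomposition* of $\xi=u^{\mathsf T}x$ is a representation

$$
\xi(t)=\xi(0)+\int_0^tb(r)\,dr+M(t)+M^*(t)-M^*(0),\qquad 0\le t\le1, \tag{4}
$$

with the following ingredients:

- a drift $b$, where $b(t)$ is $\mathcal G_t$-measurable and $\int_0^1Eb(t)^2dt<\infty$;
- a square-integrable $(\mathcal F_t)$-martingale $M$ with $M(0)=0$;
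- a square-integrable reverse martingale $M^*$, so that $E\{M^*(r)\mid\mathcal B_t\}=M^*(t)$ for $r\le t$.

We call the decomposition *admissible* if it obeys two restrictions: $M=0$ in the strict and carry-over models, and $M^*=0$ in the strict and feedback models. For $\gamma>0$, its *energy* is

$$
\mathcal E=E\xi(0)^2+EM(1)^2+\frac1{2\gamma}\int_0^1E\{b(t)+\gamma\xi(t)\}^2dt .
$$

**Theorem 2.** *Assume (C1), and (C3) with $R(s,t)=e^{-\gamma|s-t|}$. In the pointwise model assume also that $x$ is Markov. Let $\mathcal E_{\min}$ be the minimal energy of an admissible decomposition of $\xi$, with $\mathcal E_{\min}=\infty$ if there is none. Then*

$$
\mathcal E_{\min}/c_1\le I(u)\le\mathcal E_{\min}/c_0 .
$$

*In particular, $I(u)<\infty$ if and only if an admissible decomposition exists, and $I(u)=\mathcal E_{\min}$ under (3). The upper bound holds without the Markov assumption.*

The Markov process may be nonstationary, nonreversible and discontinuous. The feedback case can be viewed as an $L^2$ counterpart of Rao's decomposition of quasimartingales [19].

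**Remark 2.** Suppose that $\xi$ is an integrated drift plus a nonzero forward martingale. Its expected quadratic variation is then positive, so it has no decomposition with $M=M^*=0$. Under the error condition of Theorem 2, the information is infinite in the strict model and finite in the feedback model. This is so even at a law where $e$ and $x$ are independent.

No specification test can secure the faster rate. Let $e$ be Gaussian and independent of $x$, with $0<I(u)<\infty$. Lemma 3 provides a process $Z$, a function of $x$, with $E\{Z(t)\mid\mathcal G_t\}=\xi(t)$ and $E\|Z\|_R^2=I(u)$. The response $y+\delta Z$ satisfies (1) with coefficient $\beta+\delta u$. By the Cameron–Martin formula, the Kullback–Leibler divergence between the two samples of $n$ complete curves is $n\delta^2I(u)/2$. For $\delta=\{nI(u)\}^{-1/2}$, their total variation distance is therefore at most $1/2$ for every $n$.

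We next allow errors of any smoothness and follow the information as the grid is refined. For $m\in\{1,2,4,\dots\}$, let $\mu_m$ put mass $1/m$ on each point of $m^{-1}\mathbb Z$. Let $\mathcal F_t^m$ be generated by the covariate at the grid points in $[0,t]$. For $m=\infty$, use Lebesgue measure and $\mathcal F_t$.

Let $I_m(u;\tau)$ be the supremum (2) over instruments on the grid points of $[0,\tau]$ with $\mathcal F_{t_j}^m$-measurable coefficients. This is the feedback information in those measurements, and $I_\infty(u;1)=I(u)$. Write $\Delta_hf(t)=f(t+h)-f(t)$, fix an integer $k>\rho$, and define

$$
N_m(\tau)=\int_{[0,\tau]}E\xi(t)^2\,\mu_m(dt)+\sum_hh^{-2\rho}\int_{[0,\tau-kh]}E\Big(\big[E\{\Delta_h^k\xi(t)\mid\mathcal F_t^m\}\big]^2\Big)\mu_m(dt).
$$

The sum runs over $h\in\{1,1/2,1/4,\dots\}$ with $h\ge1/m$.

**Theorem 3.** *In the feedback model, assume (C1), and (C3) with $R=R_\rho$. For $0<\tau<\tau'\le1$ and all $m\in\{1,2,4,\dots,\infty\}$,*

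$$
N_m(\tau)\ \lesssim\ I_m(u;\tau)\ \lesssim\ N_m(\tau').
$$

*The constants depend only on $\rho,k,c_0,c_1$ and $\tau'-\tau$. In particular, $I_\infty(u;\tau)$ is finite for every $\tau<1$ if and only if $N_\infty(\tau)$ is finite for every $\tau<1$.*

Without the inner conditional expectation, $N_\infty$ would be the usual difference form of the expected squared Sobolev norm, which governs the strict model. Reversing time gives the result for carry-over.

The last theorem concerns the pointwise model with general errors, and compares it with the feedback model.

**Theorem 4.** *Assume (C1) and (C3).*

*(a) In the pointwise model with Markov $x$, $I(u)<\infty$ if and only if there are processes $Z_1,Z_2,Z_3$ with $E\|Z_j\|_R^2<\infty$ such that, for all $t$,*

$$
\xi(t)=E\{Z_1(t)\mid\mathcal F_t\}+E\{Z_2(t)\mid\mathcal B_t\}+Z_3(t).
$$

*(b) Let $R=R_\rho$ and let $x$ be a stationary reversible Markov process. Write $E\{\xi(0)\xi(t)\}=\int_{[0,\infty)}e^{-\lambda t}\nu(d\lambda)$. Then, with constants depending only on $\rho,c_0,c_1$,*

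$$
I(u)\asymp\int(1+\lambda)\,\nu(d\lambda)\quad\text{in the pointwise model},
$$

$$
I_m(u;1)\asymp\int\{1+\min(\lambda,m)\}^{2\rho}\,\nu(d\lambda)\quad\text{in the feedback model}.
$$

*(c) Let $R=R_\rho$ and $p=1$, and let $x$ be a centered stationary Gaussian process. Then the information in the pointwise model is finite.*

**Remark 3.** In (b), $2\int\lambda\,d\nu=\lim_{h\downarrow0}h^{-1}E\{\Delta_h\xi(0)\}^2$ is the expected quadratic variation of $\xi$.

Part (c) shows that the Markov assumption in Theorem 2 cannot be dropped. A Gaussian covariate with covariance $\exp(-|s-t|^{1/2})$ has finite pointwise information. Its expected quadratic variation is infinite, so it has no decomposition (4).

## 4. Examples

In this section $p=1$, and $e$ is independent of $x$ with covariance $e^{-\gamma|s-t|}$. All four models hold, so differences in information reflect only what is assumed.

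### 4.1. Reversible covariates

Let $x$ be as in Theorem 4(b), and put $\theta=\gamma+\lambda$. The measure $(\delta_0+\delta_1+\theta\,ds)/2$ on $[0,1]$ integrates $e^{-\theta|s-t|}$ to one for every $t$. Hence the function $\kappa(\lambda)$ in (E.1) equals its total mass, and the pointwise information is

$$
I=\int\{1+(\gamma+\lambda)/2\}\,\nu(d\lambda).
$$

If $x$ has square-integrable forward drift $b(x(t))$, the same identity shows that the efficient score is

$$
\tfrac12\Big[x(0)e(0)+x(1)e(1)+\int_0^1\{\gamma x(t)-b(x(t))\}e(t)\,dt\Big].
$$

The efficient instrument is thus built from the dynamics of the covariate.

Suppose that $Ex(t)^2=1$ and $b(x)=-\alpha x$. This covers an Ornstein–Uhlenbeck covariate, and a treatment switching between $\pm1$ at rate $\alpha/2$. With $\theta=\alpha+\gamma$, the reciprocal asymptotic variances are as follows.

| | Formula | $\gamma=1,\ \alpha=1$ | $\gamma=1,\ \alpha=10$ |
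|---|---|---|---|
| Working independence | $\theta^2/\{2(\theta-1+e^{-\theta})\}$ | 1.76 | 6.05 |
| Efficient, pointwise | $1+\theta/2$ | 2 | 6.5 |
| Efficient, feedback or carry-over | $1+\theta^2/(2\gamma)$ | 3 | 61.5 |
| Efficient, strict | $\infty$ | $\infty$ | $\infty$ |

### 4.2. A regulated covariate

Let $x$ be stationary Brownian motion reflected at $0$ and $1$. Expansion in the cosine eigenfunctions shows that, apart from an atom at zero, $\nu$ has mass $8/(j\pi)^4$ at $(j\pi)^2/2$ for each odd $j$.

By Theorem 4(b), the pointwise information is finite, while the feedback information on a grid of mesh $1/m$ has order $m^{1/2}$. With $\varphi=e^{-\gamma/m}$, the strict information on that grid is

$$
Ex(0)^2+\frac{m\,E\{x(1/m)-\varphi x(0)\}^2}{1-\varphi^2}\asymp m .
$$

The three assumptions therefore give three different orders, $1$, $m^{1/2}$ and $m$, for the same data.

## 5. Discussion

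Under strict exogeneity, any roughness of the covariate beyond that of the error RKHS gives infinite information. Under feedback, only roughness that can be forecast does so. In the pointwise model with a Markov covariate, components with smooth forecasts and components with smooth backcasts are both limited to finite information. The choice of model thus determines the rate of convergence, and Remark 2 shows that the data cannot make this choice at the relevant scale.

Three questions are left open. When the information is infinite, we prove an $o_P(n^{-1/2})$ error and, under feedback, find the order of the grid information. We do not show that $\hat\beta$ attains the best joint rate in $n$ and $m$. Theorem 3 does not describe the contribution of the final endpoint for a general covariate, although Theorem 2 does so for $\rho=1$. Finally, for general non-Markov covariates in the pointwise model, our only necessary and sufficient condition is the implicit one in Lemma 3.

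## Appendix A. Preliminaries and useful lemmas

Processes are regarded as maps from $[0,1]$ to $L^2(P)$, and time integrals are Bochner integrals. We take jointly measurable versions. By (C1), $L^2(\sigma(x))$ is separable. The monotone families of projections $E(\cdot\mid\mathcal F_t)$ and $E(\cdot\mid\mathcal B_t)$ are therefore strongly continuous outside a countable set, which gives the measurability in $t$ used below. Mean-square continuity also gives $\sigma(z_t)=\mathcal G_t$ up to null sets.

We use three standard facts [21, Sections 3.10–3.11].

1. Along a local sequence, the log likelihood ratio of $n$ curves is $n^{-1/2}\sum_is_i-Es^2/2+o_P(1)$. In particular, the laws are contiguous.
2. A statistic $n^{-1/2}\sum_i\eta_i+o_P(1)$, with $E\eta=0$ and $E\eta\eta^{\mathsf T}=V$, then converges under $P_n$ to $N(E(s\eta),V)$.
3. Suppose there are such sequences with scores $cs$ for all $c\in\mathbb R$, along which a real parameter moves by $cd/\sqrt n$. Its local minimax risk, in the sense of Theorem 1(c), is at least $E\ell(|N(0,d^2/Es^2)|)$.

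**Lemma 1.** *Assume (C1). If $f(t)$ is an $L^1$-continuous process with $E\int_0^1\Psi(t,z_t)f(t)dt=0$, then $E\{f(t)\mid\mathcal G_t\}=0$ for every $t$.*

*Proof.* Define a finite signed measure on the Hilbert space of pairs $(t,z)$ by $\sigma(B)=E\int1_B(t,z_t)f(t)dt$. The hypothesis says that

$$
\int e^{c\langle w,w'\rangle-\|w\|^2}\sigma(dw)=0
$$

for all $w'$ and all real $c$. The integral is entire in $c$, so the Fourier transform of $e^{-\|w\|^2}\sigma(dw)$ vanishes. Thus $\sigma=0$. For bounded continuous $a$, it follows that $E\{a(z_t)f(t)\}=0$ for almost every $t$, and by continuity for every $t$. ∎

This is the usual argument for exponential instruments [2]. Now put

$$
g=\int_0^1\Psi(t,z_t)e(t)\,dt,\qquad G=E\int_0^1\Psi(t,z_t)x(t)^{\mathsf T}dt .
$$

By Lemma 1 and (C1), $G:\mathbb R^p\to\mathcal H$ is injective. Consider the equation

$$
E\{s\,e(t)\mid\mathcal G_t\}=u^{\mathsf T}x(t)\quad\text{for all }t,\qquad s\in L^2(P). \tag{A.1}
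$$

**Lemma 2.** *Assume (C1). There is a centered random vector $\eta$, with covariance matrix $V$, such that:*

*(i) $v^{\mathsf T}Vv=\inf\{E\langle f,g\rangle^2:f\in\mathcal H,\ G^*f=v\}$;*

*(ii) $s=v^{\mathsf T}\eta$ solves (A.1) with $u=Vv$;*

*(iii) every solution of (A.1) satisfies $E(s\eta)=u$;*

*(iv) $I(u)=u^{\mathsf T}V^+u$ on the range of $V$, and $I(u)=\infty$ elsewhere.*

*Proof.* Let $v^{\mathsf T}\eta$ be the projection of $\langle G(G^*G)^{-1}v,g\rangle$ onto the orthogonal complement of $\{\langle f,g\rangle:G^*f=0\}$ in $L^2(P)$. It is linear in $v$. It is also the element of least norm in the closure of $\{\langle f,g\rangle:G^*f=v\}$, which gives (i).

If $s$ solves (A.1) and $G^*f=v$, then $E(s\langle f,g\rangle)=u^{\mathsf T}v$. Passing to the closure gives (iii).

The functional $f\mapsto E(v^{\mathsf T}\eta\,\langle f,g\rangle)$ vanishes on the kernel of $G^*$, so it equals $u^{\mathsf T}G^*f$ for some $u$. By Lemma 1, $v^{\mathsf T}\eta$ solves (A.1) for this $u$. By (iii), $u=Vv$, which proves (ii).

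By the Riesz representation theorem, (2) equals the minimum of $Es^2$ over solutions of (A.1), and is infinite if there are none. By (iii), any solution satisfies $(u^{\mathsf T}v)^2\le Es^2\,v^{\mathsf T}Vv$ for all $v$. Hence $u$ lies in the range of $V$ and $Es^2\ge u^{\mathsf T}V^+u$. By (ii), equality is attained. ∎

Call $Z$ a *lifting* of $\xi$ if $E\|Z\|_R^2<\infty$ and $E\{Z(t)\mid\mathcal G_t\}=\xi(t)$ for all $t$. Define

$$
L(\xi)=\sup_H\{2EH(\xi)-ER(H)\}.
$$

**Lemma 3.** *Under (C3), $L(\xi)/c_1\le I(u)\le L(\xi)/c_0$. Further, $L(\xi)<\infty$ if and only if $\xi$ has a lifting. In that case $L(\xi)$ is the minimum of $E\|Z\|_R^2$ over liftings. The minimizer lies in the mean-square closure of the random functions $\sum_ja_jR(\cdot,t_j)$ generated by instruments.*

*Proof.* The first claim follows by rescaling $H$. Put $RH=\sum_ja_jR(\cdot,t_j)$. Then $E\|RH\|_R^2=ER(H)$ and $E\langle Z,RH\rangle_R=EH(Z)$. A process $Z$ is a lifting exactly when $EH(Z)=EH(\xi)$ for all $H$. Now $L(\xi)$ is finite exactly when $RH\mapsto EH(\xi)$ is a well-defined bounded functional, and it is then the squared norm of that functional. The Riesz theorem gives the remaining claims. ∎

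The next identity reduces the non-nested pointwise problem to two nested ones. Let $\mathcal A$ be the closed linear span in $L^2(P)$ of all bounded functions of a single $x(r)$, $r\in[0,1]$.

**Lemma 4.** *If $x$ is Markov, then for every $F\in\mathcal A$ and every $t$,*

$$
E\{F\mid x(t)\}=E(F\mid\mathcal F_t)+E(F\mid\mathcal B_t)-F .
$$

*Proof.* Let $F=a(x(r))$. If $r\le t$, then $E(F\mid\mathcal F_t)=F$, and $E(F\mid\mathcal B_t)=E\{F\mid x(t)\}$ because past and future are conditionally independent. The case $r\ge t$ is symmetric. Both sides are linear and continuous in $F$. ∎

## Appendix B. Proof of Theorem 1

Take $V$ and $\eta$ from Lemma 2. Write $g_i=g_i(\beta)$, $\bar g=\bar g(\beta)$, and

$$
G_n=ED_1,\qquad C_n=E(g_1\otimes g_1),\qquad W=(C_n+\epsilon_n)^{-1},\qquad J_n=G_n^*WG_n .
$$

**Step 1: discretization.** Given the sampling times, $z_{ij}$ is $\mathcal G_{T_{ij}}$-measurable, so $Eg_i=0$. The map $\Psi$ has norm one and is Lipschitz. Hence $\|g_i\|$ and $\|D_i\|$ have bounded fourth moments.

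Let $\varpi$ be the $L^4$ modulus of continuity of $(x,e)$. Given a design with largest gap $\delta$, the $L^2$ distance between $g_1$ and the integral $g$ for the same subject is $O\{\delta+\varpi(2\delta)\}$. The same bound holds for $D_1$ and its integral counterpart. By (C2), $G_n\to G$ and $C_n\to E(g\otimes g)$ in norm. In particular, the eigenvalues of $J_n$ are bounded away from zero for large $n$.

The least squares scores are centered with bounded variance, and their Gram matrix converges to a nonsingular limit. So $\tilde\beta-\beta=O_P(n^{-1/2})$. Consequently $\|\bar g\|$, $\|\bar D-G_n\|$ and $\|\hat C-C_n\|$ are all $O_P(n^{-1/2})$.

**Step 2: expansion.** We may write

$$
(\hat C+\epsilon_n)^{-1}=W^{1/2}(1+\Gamma)W^{1/2},\qquad\|\Gamma\|=O_P(n^{-1/2}\epsilon_n^{-1}).
$$

The operator $B=W^{1/2}G_nJ_n^{-1/2}$ is an isometry, and $W^{1/2}\bar DJ_n^{-1/2}=B+O_P\{(n\epsilon_n)^{-1/2}\}$. Also $\sqrt n\,\|W^{1/2}\bar g\|=O_P(\epsilon_n^{-1/2})$. Since $n\epsilon_n^3\to\infty$,

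$$
J_n^{-1/2}\hat JJ_n^{-1/2}=1+o_P(1),\qquad
\sqrt n\,J_n^{1/2}(\hat\beta-\beta)=n^{-1/2}\sum_iB^*W^{1/2}g_i+o_P(1). \tag{B.1}
$$

The summands have covariance at most the identity and fourth moments $O(\epsilon_n^{-2})=o(n)$. By Lyapunov's theorem, every subsequential limit of the studentized contrast is centered normal with variance at most one. This proves (b).

**Step 3: the influence function.** We have

$$
v^{\mathsf T}J_n^{-1}v=\min\{\langle f,(C_n+\epsilon_n)f\rangle:G_n^*f=v\}.
$$

If $G^*f=v$, then $f_n=f+G(G_n^*G)^{-1}(v-G_n^*f)$ satisfies $G_n^*f_n=v$ and tends to $f$. Lemma 2(i) therefore gives $\limsup_n v^{\mathsf T}J_n^{-1}v\le v^{\mathsf T}Vv$.

Put $\eta_{n1}=J_n^{-1}G_n^*Wg_1$, and let $\eta_i$ be the value of $\eta$ for subject $i$. Then $E(v^{\mathsf T}\eta_{n1})^2\le v^{\mathsf T}J_n^{-1}v$. Conditioning on the design and using Lemma 2(ii) gives $E(g_1\eta_1^{\mathsf T})=G_nV$. Hence $E(\eta_{n1}\eta_1^{\mathsf T})=V$, and

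$$
0\le E\{v^{\mathsf T}(\eta_{n1}-\eta_1)\}^2\le v^{\mathsf T}J_n^{-1}v-v^{\mathsf T}Vv .
$$

It follows that $J_n^{-1}\to V$ and $\eta_{n1}-\eta_1\to0$ in $L^2$. By (B.1), $\hat J^{-1}\to V$ in probability and

$$
\sqrt n(\hat\beta-\beta)=n^{-1/2}\sum_i\eta_i+o_P(1). \tag{B.2}
$$

**Step 4: regularity.** Take a local sequence, with densities $p_n$ and $p$ relative to a common measure. If $F$ has bounded second moments under $P_n$ and $P$, then

$$
\sqrt n(E_{P_n}F-EF)=\int\sqrt n(\sqrt{p_n}-\sqrt p)\cdot F(\sqrt{p_n}+\sqrt p)\ \to\ E(sF).
$$

Indeed, the first factor converges strongly in $L^2$, and the second converges weakly to $2F\sqrt p$.

Keep the notation $e=y-x^{\mathsf T}\beta$. For bounded $\mathcal G_t$-measurable $a$, the model gives $\sqrt n\,E_{P_n}\{ae(t)\}=E_{P_n}\{a\xi(t)\}$. In the limit, $s$ solves (A.1). Thus $E(s\eta)=u$, and (a) follows from (B.2) and facts 1 and 2.

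**Step 5: existence of local sequences.** Let $s$ be a centered solution of (A.1), and let $s_n$ be $s1\{|s|\le n^{1/4}\}$ minus its mean. For large $n$, $Q_n=(1+s_n/\sqrt n)P$ is a probability measure, and this sequence has score $s$. It need not satisfy (1). For bounded $\mathcal G_t$-measurable $a$,

$$
E_{Q_n}\big[a\{y(t)-x(t)^{\mathsf T}\beta_n\}\big]=E\{a\,r_n(t)\},\qquad r_n=n^{-1/2}(s_n-s)e-n^{-1}s_n\xi .
$$

We cancel this bias for all $t$ at once. Put

$$
d_n=\{n^{-1}(s_n-s)^2+n^{-2}s_n^2\}^{1/2},\qquad w_n=\min(d_n,d_n^2).
$$

Let $Q_n'$ be the image of the measure $w_nP$ under $(x,y)\mapsto(x,\ x^{\mathsf T}\beta_n-r_n/w_n)$, with $0/0=0$. Its contribution to the same moment is $-E\{a\,r_n(t)\}$. Hence the normalization $P_n$ of $Q_n+Q_n'$ satisfies (1) exactly, with coefficient $\beta_n$.

The mass of $Q_n'$ is at most $Ed_n^2=o(1/n)$, so $P_n$ still has score $s$. Moreover,

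$$
r_n(t)^2/w_n\le(1+d_n)\{e(t)^2+\xi(t)^2\},\qquad w_n|x(t)|^2\le d_n|x(t)|^2 .
$$

By (C1) and the Cauchy–Schwarz inequality, the second moments under $P_n$ are uniformly bounded. The same bounds applied to increments give mean-square continuity. So $(P_n)$ is a local sequence.

Apply this construction with $s=c\,v^{\mathsf T}\eta$ and $u=cVv$, for $c\in\mathbb R$. Fact 3 gives (c) when $v^{\mathsf T}Vv>0$, and the other case is trivial. ∎

## Appendix C. Proof of Theorem 2

By Lemma 3, it suffices to show that $L(\xi)=\mathcal E_{\min}$. The RKHS of $e^{-\gamma|s-t|}$ consists of the absolutely continuous functions with square-integrable derivative, and

$$
\|f\|_R^2=f(0)^2+\frac1{2\gamma}\int_0^1(f'+\gamma f)^2=f(1)^2+\frac1{2\gamma}\int_0^1(f'-\gamma f)^2 .
$$

**Feedback model.** We argue for a general adapted process $\zeta$, since this is needed below. Suppose that $\zeta(t)=\zeta(0)+\int_0^tb+M(t)$, with $b$ adapted. Expanding the square and using the martingale property gives

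$$
E\zeta(1)^2=E\zeta(0)^2+EM(1)^2+2\int_0^1E(\zeta b).
$$

The energy of this decomposition of $\zeta$ therefore equals

$$
E\zeta(1)^2+\frac1{2\gamma}\int_0^1E(b-\gamma\zeta)^2 . \tag{C.1}
$$

First let $E\|Z\|_R^2<\infty$ and $\zeta(t)=E\{Z(t)\mid\mathcal F_t\}$. Put $b(t)=E\{Z'(t)\mid\mathcal F_t\}$. For $r<t$,

$$
E\{\zeta(t)-\zeta(r)\mid\mathcal F_r\}=E\{Z(t)-Z(r)\mid\mathcal F_r\}=E\Big(\int_r^tb\ \Big|\ \mathcal F_r\Big).
$$

Hence $\zeta(t)-\zeta(0)-\int_0^tb$ is a martingale. By Jensen's inequality and (C.1), this decomposition has energy at most $E\|Z\|_R^2$.

Conversely, given such a decomposition of $\zeta$, let $Z$ solve

$$
Z'-\gamma Z=b-\gamma\zeta,\qquad Z(1)=\zeta(1).
$$

Then $E\|Z\|_R^2$ equals (C.1). The difference $D=\zeta-Z$ satisfies

$$
D(r)=-\gamma\int_r^1D-\{M(1)-M(r)\}.
$$

For fixed $t$, the function $r\mapsto E\{D(r)\mid\mathcal F_t\}$ solves the homogeneous equation on $[t,1]$, and so it vanishes. Thus $E\{Z(t)\mid\mathcal F_t\}=\zeta(t)$. Taking $\zeta=\xi$ proves the claim for the feedback model.

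**Carry-over and strict models.** Reverse time in the preceding argument. Expression (C.1) becomes $E\zeta(0)^2+(2\gamma)^{-1}\int E(b+\gamma\zeta)^2$, which is the energy with $M=0$. This settles the carry-over model. In the strict model the minimal lifting is $\xi$ itself, and $E\|\xi\|_R^2$ is the energy with $M=M^*=0$.

**Pointwise model, upper bound.** Take a decomposition (4). Define an adapted process $\zeta$ by the linear equation

$$
\zeta(t)=\xi(0)+\int_0^t(b+\gamma\xi-\gamma\zeta)+M(t).
$$

This forward decomposition of $\zeta$ has the same energy $\mathcal E$ as (4). By the feedback case, there is a $Z$ with $E\{Z(t)\mid\mathcal F_t\}=\zeta(t)$ and $E\|Z\|_R^2=\mathcal E$.

The difference $D=\xi-\zeta$ satisfies

$$
D(r)=-\gamma\int_0^rD+M^*(r)-M^*(0).
$$

For fixed $t$, the function $r\mapsto E\{D(r)\mid\mathcal B_t\}$ solves the homogeneous equation on $[0,t]$, and so it vanishes. Hence

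$$
E\{Z(t)\mid x(t)\}=E\{\zeta(t)\mid x(t)\}=\xi(t),
$$

and $L(\xi)\le\mathcal E$. The Markov property was not used.

**Pointwise model, lower bound.** Suppose that $L(\xi)<\infty$, and let $Z$ be the minimal lifting. By Lemma 3, $Z(t)\in\mathcal A$ for every $t$. Since $\mathcal A$ is closed, $Z'(t)\in\mathcal A$ for almost every $t$. Put

$$
\zeta(t)=E\{Z(t)\mid\mathcal F_t\},\qquad\zeta^*(t)=E\{Z(t)\mid\mathcal B_t\}.
$$

Lemma 4 gives $\xi=\zeta+\zeta^*-Z$.

By the one-sided cases, $\zeta$ has drift $E\{Z'(t)\mid\mathcal F_t\}$ and a forward martingale part $M$. Likewise $\zeta^*$ has drift $E\{Z'(t)\mid\mathcal B_t\}$ and a reverse martingale part $M^*$. So (4) holds with

$$
b(t)=E\{Z'(t)\mid\mathcal F_t\}+E\{Z'(t)\mid\mathcal B_t\}-Z'(t)=E\{Z'(t)\mid x(t)\},
$$

where the last step is Lemma 4 again. This decomposition is admissible.

We have $\xi(0)=\zeta(0)$, and $b(t)+\gamma\xi(t)$ is the conditional expectation given $x(t)$ of $E\{Z'(t)+\gamma Z(t)\mid\mathcal F_t\}$. By Jensen's inequality, the energy is at most that of the forward decomposition of $\zeta$. The latter is at most $E\|Z\|_R^2=L(\xi)$. ∎

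## Appendix D. Proof of Theorem 3

Let $\Omega_m=[-\pi m,\pi m]$, and let hats denote Fourier transforms. Since $k>\rho$, summing geometric series over dyadic $h\le1$ gives

$$
\sum_hh^{-2\rho}|e^{\mathrm ih\omega}-1|^{2k}\lesssim(1+\omega^2)^{\rho},\qquad
\sum_hh^{2\rho}(1+h|\omega|)^{-2k}\lesssim(1+\omega^2)^{-\rho}. \tag{D.1}
$$

**Lower bound.** Suppose that $I_m(u;\tau)<\infty$. The proof of Lemma 3 applies to grid instruments, with $R_\rho$ regarded as a kernel on $\mathbb R$. It gives a process $Z$ on $\mathbb R$ such that

$$
E\int(1+\omega^2)^\rho|\hat Z(\omega)|^2d\omega\lesssim I_m(u;\tau),
$$

and $E\{Z(t)\mid\mathcal F_t^m\}=\xi(t)$ at the grid points of $[0,\tau]$. By the tower property,

$$
E\{\Delta_h^k\xi(t)\mid\mathcal F_t^m\}=E\{\Delta_h^kZ(t)\mid\mathcal F_t^m\}\qquad\text{whenever }t+kh\le\tau.
$$

The Fourier transform of $Z$ with respect to $\mu_m$ is $\hat Z_m(\omega)=\sum_j\hat Z(\omega+2\pi mj)$, with $\hat Z_\infty=\hat Z$. Because $\rho>1/2$,

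$$
\sum_j\{1+(\omega+2\pi mj)^2\}^{-\rho}\lesssim(1+\omega^2)^{-\rho}\qquad\text{on }\Omega_m.
$$

Jensen's inequality, Plancherel's identity and (D.1), followed by the Cauchy–Schwarz inequality in $j$, now give

$$
N_m(\tau)\lesssim E\int_{\Omega_m}(1+\omega^2)^\rho|\hat Z_m|^2\lesssim E\int_{\mathbb R}(1+\omega^2)^\rho|\hat Z|^2\lesssim I_m(u;\tau).
$$

**Upper bound.** We reconstruct $\xi$ from its differences using filters that look only forward in time. One-sided reproducing formulas are used in the extension theory of Besov spaces [20]. Their role here is to preserve adaptedness.

Let $q$ and $\bar q$ be the Taylor polynomials of degree $k-1$ at $z=1$ of $F(z)=\{\log z/(z-1)\}^k$ and of $1/F$. Since $F(z^2)\{(1+z)/2\}^k=F(z)$, there are polynomials $r$ and $\bar r$, of degree at most $2k-2$, with

$$
q(z)-q(z^2)\{(1+z)/2\}^k=r(z)(z-1)^k,\qquad 1-\bar q(z)q(z)=\bar r(z)(z-1)^k .
$$

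For dyadic $h\ge1/m$, define

$$
\vartheta_hf(t)=f(t+h),\qquad B_hf(t)=h^{-1}\int_{[0,h)}f(t+v)\,\mu_m(dv),\qquad A_h=q(\vartheta_h)B_h^k .
$$

As $B_{2h}=\tfrac12(1+\vartheta_h)B_h$, we have

$$
A_h-A_{2h}=r(\vartheta_h)B_h^k\Delta_h^k. \tag{D.2}
$$

If $m=\infty$, then $A_h\xi(t)\to\xi(t)$ in $L^2$ as $h\to0$, because $q(1)=1$. If $m<\infty$, then $B_{1/m}$ is the identity, and

$$
1=\bar q(\vartheta_{1/m})A_{1/m}+\bar r(\vartheta_{1/m})\Delta_{1/m}^k .
$$

Let $h_0$ be the largest dyadic step with $5kh_0\le\tau'-\tau$. Telescoping (D.2) yields, in both cases,

$$
\xi(t)=T_0\xi(t)+\sum_{1/m\le h\le h_0}T_h\Delta_h^k\xi(t) \tag{D.3}
$$

at the grid points $t\le\tau$. If $1/m>h_0$, we take $T_0$ to be the identity and the sum to be empty.

Each of the filters $T_0,T_h$ has the form $f\mapsto\int\phi(v)f(\cdot+v)\mu_m(dv)$, with $\phi$ bounded and zero for $v<0$. No term of (D.3) looks ahead by more than $5kh_0$. On $\Omega_m$, the transfer function of $B_h$ is bounded by $\min\{1,\pi/(h|\omega|)\}$. Hence, on $\Omega_m$,

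$$
|\hat T_0(\omega)|\lesssim(1+|\omega|)^{-k},\qquad|\hat T_h(\omega)|\lesssim(1+h|\omega|)^{-k}. \tag{D.4}
$$

Let $H=\sum_ja_j\delta_{t_j}$ be a grid instrument on $[0,\tau]$. Write $\phi_h$ for the kernel of $T_h$, including $h=0$, and put $H_h(t)=\sum_ja_j\phi_h(t-t_j)$. Then $H_h(t)$ is $\mathcal F_t^m$-measurable. By (D.3),

$$
EH(\xi)=\int E\{H_0(t)\xi(t)\}\,\mu_m(dt)+\sum_h\int E\big[H_h(t)\,E\{\Delta_h^k\xi(t)\mid\mathcal F_t^m\}\big]\,\mu_m(dt).
$$

The Cauchy–Schwarz inequality, Plancherel's identity, (D.4) and (D.1) give

$$
\begin{aligned}
\{EH(\xi)\}^2&\le N_m(\tau')\;E\int\Big(H_0^2+\sum_hh^{2\rho}H_h^2\Big)d\mu_m\\
&\lesssim N_m(\tau')\;E\int_{\Omega_m}|\hat H(\omega)|^2(1+\omega^2)^{-\rho}d\omega\ \le\ N_m(\tau')\,ER_\rho(H).
\end{aligned}
$$

By (C3), $I_m(u;\tau)\lesssim N_m(\tau')$. ∎

## Appendix E. Proof of Theorem 4

**(a)** If the representation holds, conditioning on $x(t)$ shows that $Z_1+Z_2+Z_3$ is a lifting. Conversely, the minimal lifting $Z$ takes values in $\mathcal A$. By Lemma 4, we may take $Z_1=Z_2=Z$ and $Z_3=-Z$.

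**A common estimate for (b) and (c).** Let $K$ be a stationary correlation function with spectral measure $F$, and let $B>0$. The spectral density of the product $R_\rho K$ is $\int\{1+(\omega-v)^2\}^{-\rho}F(dv)$. It is at least a constant times $F([-B,B])(1+\omega^2)^{-\rho}$. Constant functions on $[0,1]$ belong to the RKHS of $R_\rho$. Hence, for real $a_j$ and $t_j\in[0,1]$,

$$
\sum_{j,l}a_ja_lR_\rho(t_j,t_l)K(t_j-t_l)\ \gtrsim\ F([-B,B])\Big(\sum_ja_j\Big)^2, \tag{E.0}
$$

with a constant depending only on $\rho$ and $B$.

**(b), pointwise model.** By reversibility, the transition semigroup is $e^{-tA}$ for a nonnegative self-adjoint operator $A$ on $L^2$ of the stationary law [7]. The measure $\nu$ is the spectral measure of the function $x\mapsto u^{\mathsf T}x$. We claim that, for any continuous strictly positive definite $R$,

$$
L(\xi)=\int\kappa(\lambda)\,\nu(d\lambda),\qquad
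\kappa(\lambda)=\sup\Big\{2\sum_ja_j-\sum_{j,l}a_ja_lR(t_j,t_l)e^{-\lambda|t_j-t_l|}\Big\}. \tag{E.1}
$$

The supremum is over finite sets of times and real coefficients.

To see this, use the spectral theorem to represent $A$ as multiplication by a function $\lambda$ on a space $L^2(\varsigma)$. Let $f$ represent $u^{\mathsf T}x$, and let $f_j$ represent the coefficients of $H$. Then

$$
2EH(\xi)-ER(H)=\int\Big\{2f\sum_jf_j-\sum_{j,l}f_jf_lR(t_j,t_l)e^{-\lambda|t_j-t_l|}\Big\}d\varsigma\le\int f^2\kappa(\lambda)\,d\varsigma .
$$

For a fixed set of times, the integrand is maximized by $f_j=a_j(\lambda)f$, where $a(\lambda)$ solves the corresponding linear system. By the Schur product theorem, the least eigenvalue of that system is at least that of $\{R(t_j,t_l)\}$. So $a(\lambda)$ is bounded and $f_j\in L^2(\varsigma)$. Such coefficients can be approximated in $L^2$ by bounded ones. Monotone convergence along dyadic grids proves (E.1).

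Now take $R=R_\rho$. Uniform weights give $\kappa(\lambda)\ge\{R_\rho(0,0)\min(1,2/\lambda)\}^{-1}\gtrsim1+\lambda$. The spectral measure of $e^{-\lambda|t|}$ is the Cauchy law with scale $\lambda$, which gives $[-1,1]$ mass of order $(1+\lambda)^{-1}$. By (E.0), $\kappa(\lambda)\lesssim1+\lambda$. Lemma 3 completes this case.

**(b), feedback model.** Up to constants, $I_m$ depends only on the law of $x$, which extends to a stationary Markov process on $[0,2]$. The proof of Theorem 3 therefore applies with $\tau=1$ and $\tau'=2$. By the Markov property,

$$
E\Big(\big[E\{\Delta_h^k\xi(t)\mid\mathcal F_t^m\}\big]^2\Big)=\int(1-e^{-\lambda h})^{2k}\,\nu(d\lambda).
$$

Both $N_m(1)$ and $N_m(2)$ are thus comparable to

$$
\int\Big\{1+\sum_{1/m\le h\le1/(2k)}h^{-2\rho}(1-e^{-\lambda h})^{2k}\Big\}\nu(d\lambda).
$$

Since $k>\rho$, the integrand is comparable to $\{1+\min(\lambda,m)\}^{2\rho}$.

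**(c)** Project each coefficient of $H$ orthogonally onto the closed linear span of the Gaussian process $x$. This preserves $EH(\xi)$ and does not increase $ER_\rho(H)$. The projection of a function of $x(t_j)$ is a constant multiple of $x(t_j)$. For coefficients of this form, (E.0) bounds the supremum defining $L(\xi)$, with $K$ the correlation function of $x$ and $B$ large enough that $F([-B,B])>0$. ∎
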